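# Distributed MIMO Radar Without a Grid or Target Separation: Order-Sharp Restricted Isometry for Gaussian Waveforms with Exponential Spectral Tails

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Petropulu established a restricted isometry property (RIP) for distributed MIMO radar with $K$ targets on a grid. Their guarantee needs a number of samples per pulse that is quadratic in $K$, together with a lower bound on the number of pulses. This paper retains their slow-target model and removes the grid. The waveforms are stationary Gaussian processes whose power spectra are comparable to a two-sided exponential, a class that includes waveforms with independent samples. If the possible delays are covered by $D$ sampling intervals, then, at fixed distortion and confidence per transmitter, order $K\log D+K\log K\log\log K$ samples per pulse make the received energy of every $K$-target scene close to its mean in relative error. Delays and Doppler shifts may be arbitrarily close, and the number of pulses is arbitrary. This order is also necessary for large $K$, small expected distortion and a delay interval of length $D\ge K^2$. A spectral assumption is unavoidable: band-limited white noise needs at least order $K^2$ samples off the grid.

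**Index Terms**

Distributed MIMO radar, restricted isometry property, off-grid targets, random convolution, relative entropy.

## I. INTRODUCTION

A distributed multiple-input multiple-output (MIMO) radar observes a scene through many widely separated transmit/receive (TX/RX) pairs. When few targets are present, their estimation can be posed as a sparse recovery problem [1], [2]. Li and Petropulu [1, Theorem 1] gave a uniform guarantee for $K$ targets on a grid of $N$ points, with $M_t$ transmitters and $M_r$ receivers. At fixed distortion it requires
$$L\gtrsim K^2\log\big(N\sqrt{M_tM_r}\big),\qquad P\gtrsim K\beta(P),$$
where $L$ is the number of samples per pulse, $P$ is the number of pulses, and $\beta(P)$ is the largest Doppler cross-correlation. They left open whether the quadratic factor can be reduced.

On a grid this is a question about Gaussian Toeplitz matrices. The quadratic bound of [3] was improved in [4] and then by Krahmer, Mendelson and Rauhut [5]. Their order $K\log^2K\log^2n$, in ambient dimension $n$, is the best published bound that we know for consecutive samples. Fewer logarithms suffice with random sampling positions [6], [7]. Multichannel convolutions and collocated MIMO radar are treated in [8] and [9]. For randomly sampled flat orthogonal transforms, Burstein, Iosevich and Krause [10] recently reached order $K\log K\log(en/K)$.

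Physical delays, however, are not multiples of the sampling period. Moreover, distant targets have almost equal delays whenever they lie near a common bistatic ellipse. Off-grid guarantees such as [11] assume a minimum separation. Without it, echoes can nearly cancel, and an error bound in terms of the target amplitudes may far exceed the received energy. Separation-free results exist for the different problem of sampling or denoising an exponential sum [12]–[14]. The closest is due to Cai, Chen, Shao and Wang [14], who use a RIP argument to estimate the energy of all such sums from nearly linearly many random point evaluations. In radar, the sampling times are fixed and all samples depend on one random waveform.

This paper makes two contributions.

1. For Gaussian waveforms with exponential spectral tails, Theorem 1 gives a relative-error RIP with no grid, no separation and no condition on $P$. At fixed distortion and confidence it needs order $K\log D+K\log K\log\log K$ samples per pulse. Even on the grid, this improves the orders in [1] and [5].
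2. Theorem 2 shows that this order is sharp for large $K$ and a delay interval of length $D\ge K^2$. Proposition 3 shows that band-limited white noise needs at least order $K^2$ samples. Thus two waveforms with identically distributed samples can behave very differently off the grid.

The key step represents every echo, however clustered, in one fixed orthonormal basis with $\ell_1/\ell_2$ ratio $O(\sqrt K)$. It uses a Blaschke product, as in Bernstein inequalities for rational functions [15]. Related $\ell_1$ reductions appear in [13], [14]. The probabilistic step borrows from [10] the idea of charging all amplitude levels to one relative-entropy budget. It also uses Maurey's empirical method and a telescoping argument in the spirit of [16].

Section II lists standard tools, and Section III describes the model. The main theorem is stated in Section IV and applied in Section V. Section VI gives the lower bounds, and Section VII concludes. The longer proofs are in the appendices.

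## II. BACKGROUND ON CONCENTRATION AND RELATIVE ENTROPY

The letters $C,c$ denote positive constants that may change from line to line. They depend at most on the waveform parameters $a,\kappa$ introduced below. We write $\mathrm i=\sqrt{-1}$ and
$$\psi(K)=\log(2K)\log\log(16K).$$

We use the inequalities of Hoeffding, Bernstein and McDiarmid, and the following two facts [17]. The supremum of a centered Gaussian process with variances at most $u^2$ exceeds its mean by $u\sqrt{2t}$ with probability at most $e^{-t}$. For independent random signs $\epsilon_\nu$ and an $A$-Lipschitz function $\varphi$, the contraction principle gives
$$\mathbb E\sup_x\sum_\nu\epsilon_\nu\varphi(x_\nu)\le A\,\mathbb E\sup_x\sum_\nu\epsilon_\nu x_\nu .$$

For probability vectors on a finite set, let $\mathrm{KL}$ denote relative entropy and let $H(\mathbf p)=\mathrm{KL}(\mathbf p\|\text{uniform})$. The variational formula and the data-processing inequality give
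$$\sum_jp_jG_j\le \mathrm{KL}(\mathbf p\|\mathbf q)+\log\sum_jq_je^{G_j},\tag{1}$$
$$\mathbf p(E)\ge\tfrac12\quad\Longrightarrow\quad \mathbf q(E)\ge\tfrac14e^{-2\mathrm{KL}(\mathbf p\|\mathbf q)}.\tag{2}$$
If $\mathbf q$ minimizes $H$ over a closed convex set containing $\mathbf p$, then Csiszár's inequality [18] states that
$$\mathrm{KL}(\mathbf p\|\mathbf q)\le H(\mathbf p)-H(\mathbf q).\tag{3}$$

## III. SIGNAL MODEL

Time is measured in sampling periods. Transmitter $i$ uses the same waveform $w_i$ in every pulse. It is a centered stationary Gaussian process with continuous paths, either real or circular complex, with covariance $\frac1{2\pi}\int e^{\mathrm i\omega\tau}S_i(\omega)\,d\omega$ at lag $\tau$.

*Definition 1:* A waveform is *admissible* if, for fixed $a>0$ and $\kappa\ge1$,
$$\kappa^{-1}e^{-a|\omega|}\le S_i(\omega)\le\kappa e^{-a|\omega|}\qquad(\omega\in\mathbb R).\tag{4}$$

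An example is
$$S_{\rm iid}(\omega)=\frac{e^{-a|\omega|}}{\sum_{n\in\mathbb Z}e^{-a|\omega+2\pi n|}}.\tag{5}$$
Its $2\pi$-periodization equals one, so its samples at integer times are independent standard Gaussians. With integer delays, it reproduces the random matrix analyzed in [1].

The delays associated with transmitter $i$ lie in a fixed set $\mathcal T_i\subset\mathbb R$ that can be covered by $D\ge1$ intervals of length one. A *$K$-scene* $\mathbf s$ assigns to each TX/RX pair $(ij)$ at most $K$ triples
$$(s_{ij}^k,\tau_{ij}^k,f_{ij}^k)\in\mathbb C\times\mathcal T_i\times\mathbb R$$
of amplitude, delay and Doppler shift. As in [1], the Doppler phase is constant within a pulse. With pulse repetition interval $T$, the noiseless samples are
$$(\boldsymbol\Psi\mathbf s)_{ij}[p,l]=\sum_ks_{ij}^k\,e^{2\pi\mathrm if_{ij}^kpT}\,w_i(l+\tau_{ij}^k),\qquad 0\le p<P,\quad 0\le l<L.\tag{6}$$
Their mean energy is the deterministic quantity
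$$\mathcal E(\mathbf s)=\frac L{2\pi}\sum_{(ij)}\sum_{p=0}^{P-1}\int\Big|\sum_ks_{ij}^ke^{2\pi\mathrm if_{ij}^kpT}e^{\mathrm i\omega\tau_{ij}^k}\Big|^2S_i(\omega)\,d\omega .\tag{7}$$
For arbitrarily close targets, no lower bound on $\|\boldsymbol\Psi\mathbf s\|_2$ in terms of the amplitudes alone is possible. We therefore use $\mathcal E$ as the reference energy.

## IV. THE RIP OF THE MEASUREMENT OPERATOR

The analysis rests on two lemmas. For $\theta>0$, let $\phi_0=\theta^{-1/2}$ and $\phi_m(t)=\sqrt{2/\theta}\cos(\pi mt/\theta)$, $m\ge1$, on $[0,\theta]$, extended by zero. The functions $\phi_m(\cdot-j\theta)$, $m\ge0$, $j\in\mathbb Z$, form an orthonormal basis of $L^2(\mathbb R)$.

*Lemma 1:* Let $h(t)=\sum_{k=1}^Kx_k\operatorname{sech}(t-\tau_k)$, with $x_k\in\mathbb C$, $\tau_k\in\mathbb R$ and $\|h\|_2=1$. Let $c_{m,j}$ be its coefficients in this basis, and let $d_j=\min_k|j\theta-\tau_k|$. Then, with $C$ depending only on $\theta$,
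$$\sum_{m,j}|c_{m,j}|\le C\sqrt K,\qquad \sum_m(1+m^2)|c_{m,j}|^2\le CK^4e^{-d_j/4}.\tag{8}$$

*Proof:* See Appendix A. ∎

*Lemma 2:* Let $g_m(j)$ be independent standard circular Gaussians, and let $\Lambda$ be a fixed set of at most $N_0$ pairs $(m,j)$. Define
$$\Delta_\Lambda=\sup_{\mathbf c}\Big|\frac1L\sum_{l=0}^{L-1}\Big|\sum_{(m,j)\in\Lambda}c_{m,j}g_m(j+l)\Big|^2-\|\mathbf c\|_2^2\Big|,$$
where $\|\mathbf c\|_2\le1$ and $\|\mathbf c\|_1\le\sqrt K$, with $K\ge1$. There are absolute constants $C$ and $\delta_0\in(0,1/4]$ such that, for $0<\delta\le\delta_0$ and $q\ge1$,
$$L\ge\delta^{-2}K\big[\log(2N_0)+\psi(K)+q\big]\quad\Longrightarrow\quad\|\Delta_\Lambda\|_{L^q}\le C\delta\log^4(1/\delta).$$

*Proof:* See Appendix B. ∎

### A. Observations on the Isometry Constant

For one waveform $w$ and delay set $\mathcal T$, put $y_l=\sum_kx_kw(l+\tau_k)$ and
$$\Delta(w)=\sup\left|\frac{\frac1L\sum_{l=0}^{L-1}|y_l|^2}{\mathbb E|y_0|^2}-1\right|.\tag{9}$$
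The supremum is over at most $K$ distinct delays in $\mathcal T$ and all $\mathbf x\ne0$. By continuity, it may be taken over a countable dense family.

*Observation (i).* Each pair and pulse in (6) produces a sequence of this form, after equal delays are merged. Summing over pairs and pulses gives
$$\big|\|\boldsymbol\Psi\mathbf s\|_2^2-\mathcal E(\mathbf s)\big|\le\max_i\Delta(w_i)\,\mathcal E(\mathbf s).\tag{10}$$
Zero-Doppler scenes seen by a single pair show that this constant is optimal for every $P$.

*Observation (ii).* Suppose that $w,w'$ are both real or both circular, with spectra $c_1S'\le S\le c_2S'$. Then
$$\|\Delta(w)\|_{L^q}\le(c_2/c_1)\|\Delta(w')\|_{L^q}\qquad(q\ge1).\tag{11}$$
Indeed, by scale invariance we may take $c_2=1$. Write $w'=w+w''$, where $w''$ is independent of $w$ and has spectrum $S'-S$. For each scene, the centered energy under $w$ is the conditional expectation, given $w$, of the centered energy under $w'$. The denominators in (9) differ by a factor of at most $1/c_1$, so Jensen's inequality gives (11).

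*Observation (iii).* If $w$ is real and $\tilde w$ is an independent copy, the same conditioning gives
$$\|\Delta(w)\|_{L^q}\le2\big\|\Delta\big((w+\mathrm i\tilde w)/\sqrt2\big)\big\|_{L^q}.$$

### B. The RIP Without a Grid or Separation

*Theorem 1:* Let the waveforms be admissible, and let $\delta,\varepsilon\in(0,1)$. Suppose that
$$L\ge C\,\delta^{-2}\log^9(2/\delta)\;K\big[\log D+\psi(K)+\log(M_t/\varepsilon)\big],\tag{12}$$
where $C$ depends only on $a,\kappa$. Then $\mathbb E\Delta(w_i)\le\delta$ for every $i$. Moreover, with probability at least $1-\varepsilon$,
$$(1-\delta)\mathcal E(\mathbf s)\le\|\boldsymbol\Psi\mathbf s\|_2^2\le(1+\delta)\mathcal E(\mathbf s)\tag{13}$$
simultaneously for all $P\ge1$ and all $K$-scenes $\mathbf s$.

*Proof:* See Appendix C. ∎

*Remark 1:* There is no additive error in (13), so it remains informative when echoes almost cancel. One event covers every grid whose delays lie in the sets $\mathcal T_i$, however fine that grid is.

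## V. PERFORMANCE OF DISTRIBUTED MIMO RADAR

Consider first the setting of [1]: a grid of $N$ points with integer delays, and waveforms with independent unit-variance Gaussian samples. Let $\mathcal A_1^K$ be the set of amplitude vectors with at most $K$ nonzero entries per TX/RX pair.

Suppose that, for each pair, distinct grid points with equal delay have values $fT$ at distance at least $\gamma>0$ modulo one. Some such $\gamma$ must exist, since otherwise two columns coincide. Let $\beta(P)$ be the largest value of $|\sum_{p<P}e^{2\pi\mathrm i(f-f')pT}|$ over such grid points. It is at most the quantity so denoted in [1].

*Proposition 1:* In this setting, assume (12) with $D=NM_r$, and
$$P\ge\delta^{-1}\min\{\gamma^{-1},(K-1)\beta(P)\}.\tag{14}$$
Then, with probability at least $1-\varepsilon$,
$$\Big|\frac1{LP}\|\boldsymbol\Psi\mathbf s\|_2^2-\|\mathbf s\|_2^2\Big|\le3\delta\|\mathbf s\|_2^2\qquad\text{for all }\mathbf s\in\mathcal A_1^K.$$

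*Proof:* Realize the samples using (5) and apply Theorem 1. Distinct integer delays are orthogonal in (7), so it suffices to consider one pair and one delay. The Montgomery–Vaughan inequality [19] gives, for points $f_kT$ that are $\gamma$-separated modulo one,
$$\Big|\sum_{p<P}\Big|\sum_kx_ke^{2\pi\mathrm if_kpT}\Big|^2-P\|\mathbf x\|_2^2\Big|\le\gamma^{-1}\|\mathbf x\|_2^2 .$$
Gershgorin's theorem gives the same bound with $(K-1)\beta(P)$ in place of $\gamma^{-1}$. Hence $\mathcal E(\mathbf s)/(LP)$ lies within a factor $1\pm\delta$ of $\|\mathbf s\|_2^2$. Combine this with (13). ∎

*Remark 2:* Take $\varepsilon=(N\sqrt{M_tM_r})^{-1}$ and fix $\delta$. The order $K^2\log(NM_tM_r)$ in [1] becomes $K\log(NM_tM_r)+K\psi(K)$, and the number of pulses need not grow with $K$. The mixed $\ell_2/\ell_1$ recovery guarantee in [1, Proposition 1] uses only a RIP constant below $\sqrt2-1$ at order $2K$, so it inherits these conditions. The comparison concerns orders of growth, as we have not optimized $C$.

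*Proposition 2:* Suppose that (13) holds for all $2K$-scenes. Let $\mathbf z=\boldsymbol\Psi\mathbf s+\mathbf n$, where $\mathbf s$ is a $K$-scene and $\|\mathbf n\|_2\le\epsilon_0$. Every $K$-scene $\hat{\mathbf s}$ with $\|\mathbf z-\boldsymbol\Psi\hat{\mathbf s}\|_2\le\epsilon_0$ satisfies
$$\mathcal E(\hat{\mathbf s}-\mathbf s)\le4\epsilon_0^2/(1-\delta).$$

*Proof:* The difference is the $2K$-scene obtained by joining the two lists and negating the amplitudes of $\mathbf s$. Its samples have norm at most $2\epsilon_0$. Apply (13). ∎

*Remark 3:* Proposition 2 gives stability in the metric (7). It does not assert that the parameters of nearly coincident targets can be resolved in noise, and it does not provide an efficient algorithm.

## VI. THE NECESSARY NUMBER OF SAMPLES

### A. Admissible Waveforms

*Theorem 2:* There are constants $c,c',K_0>0$ with the following property. Let $w$ be admissible, $\mathcal T=[0,D]$, $K\ge K_0$ and $D\ge K^2$. If
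$$L\le cK(\log D+\log K\log\log K),$$
then $\mathbb E\Delta(w)\ge c'$. For the spectrum (5), we also have $\Pr(\Delta(w)\ge1/2)\ge1/2$.

*Proof:* By (11), it suffices to treat (5). We use integer delays only.

A matrix with $D$ columns and RIP constant below $1/2$ at order $K$ has at least a constant times $K\log(eD/K)$ rows [20, Corollary 10.8]. For a complex matrix, stack its real and imaginary parts. We are therefore done unless $L\ge c_1K\log D$, with $c_1$ absolute. Taking $c\le c_1/2$, we may assume that
$$c_1K\log K\le L\le2cK\log K\log\log K .$$
In particular, $K\le L\le D$ when $K$ is large.

For integers $0\le j\le L/400$ and $0<\nu<L/2$, define
$$G_j(\nu)=L^{-1/2}\sum_{l=j}^{j+L-1}w(l)e^{-2\pi\mathrm i\nu l/L}.$$
The $G_0(\nu)$ are independent standard circular Gaussians, also when $w$ is real. Each has modulus at least $\frac12\sqrt{\log L}$ with probability $L^{-1/4}$. With probability tending to one, at least $\log L$ frequencies have this property.

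The difference $G_j(\nu)-G_0(\nu)$ has variance at most $1/200$. Its modulus exceeds $\frac14\sqrt{\log L}$ with probability at most $4L^{-3}$. Put $d=\lfloor\log_4(L/(400K))\rfloor$, so that $\frac12\log\log K\le d\le\log L$ for large $K$. By a union bound, with probability at least $1/2$ there are $d$ frequencies at which $|G_j(\nu)|\ge\frac14\sqrt{\log L}$ for all $j$.

Classify each $j$ by the quadrants of the $d$ numbers $e^{2\pi\mathrm i\nu j/L}G_j(\nu)$. One of the $4^d$ classes contains $K$ indices. Place unit amplitudes at these delays. At each selected frequency, the unitary discrete Fourier transform of $(y_l)$ has modulus at least $K\sqrt{\log L}/(4\sqrt2)$. Parseval's identity gives
$$\frac{\sum_l|y_l|^2}{LK}\ge\frac{dK\log L}{32L}\ge\frac1{128c}.$$
This is at least $2$ when $c$ is small. ∎

Theorems 1 and 2 determine the order of the threshold. In the range of Theorem 2 and for fixed $\delta<c'$, the least $L$ with $\mathbb E\Delta(w)\le\delta$ is
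$$\Theta(K\log D+K\log K\log\log K).$$

### B. Band-Limited White Noise

The spectrum $\mathbf 1_{[-\pi,\pi]}$ also gives independent samples at integer times. Off the grid, it behaves differently from (5).

*Proposition 3:* Let $S=\mathbf 1_{[-\pi,\pi]}$, and let $\mathcal T$ contain a nondegenerate interval. There is an absolute constant $c>0$ such that $L\le cK^2$ implies $\Pr(\Delta(w)\ge1/2)\ge1/10$.

*Proof:* Let $x_*$ be the largest zero of the Legendre polynomial $\mathsf P_K$. It satisfies $1-x_*\le C/K^2$ [21, Section 6.21]. For $Q(x)=\mathsf P_K(x)/(x-x_*)$, orthogonality gives
$$\int_{-1}^1(1-x)Q^2\,dx=(1-x_*)\int_{-1}^1Q^2\,dx .$$
Fix an interior point $\tau$ of $\mathcal T$. The function
$$F(\omega)=e^{\mathrm i\omega\tau}\,Q\Big(\frac{e^{\mathrm i\eta\omega}-1}{\mathrm i\pi\eta}\Big)$$
is an exponential sum with delays $\tau+k\eta$, $0\le k<K$. As $\eta\to0$, its modulus tends uniformly to $|Q(\omega/\pi)|$ on $[-\pi,\pi]$. For small $\eta$, normalization therefore gives a scene with $\mathbb E|y_0|^2=1$ and $\frac1{2\pi}\int_{-\pi}^\pi(\pi-\omega)|F|^2\,d\omega\le C/K^2$.

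Since $|e^{\mathrm ix}-1|^2\le2|x|$, we obtain $\mathbb E|y_l-(-1)^ly_0|^2\le CL/K^2$ for $l<L$. By Markov's inequality, $(\frac1L\sum_l|y_l|^2)^{1/2}\le|y_0|+1/5$ except with probability $CL/K^2$.

Finally, $|y_0|^2$ is stochastically dominated by a $\chi^2_2$ variable, so $\Pr(|y_0|\le1/2)\ge1-e^{-1/8}>0.11$. For small $c$, the empirical power is at most $0.49$ with probability at least $1/10$. ∎

## VII. CONCLUSIONS

For Gaussian waveforms satisfying (4), distributed MIMO radar has a relative-error RIP for arbitrarily close targets and any number of pulses. The required number of samples has order $K\log D+K\log K\log\log K$, which is sharp in the range of Theorem 2. That lower bound uses only integer delays, so removing the grid and all separation costs only a constant factor in this range. For band-limited white noise, in contrast, a quadratic number of samples is necessary off the grid. We have not determined the threshold for other spectral shapes.

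## APPENDIX A
## PROOF OF LEMMA 1

Let $I_j=[j\theta,(j+1)\theta]$, and let $I_j^*$ be its $1$-neighborhood. Define
$$\rho(t)=\sum_k\operatorname{sech}(t-\tau_k),\qquad \rho_j=\rho(j\theta),\qquad W_j(z)=\operatorname{sech}\frac{z-j\theta}4,$$
$$a_j=\|h\|_{L^2(I_j)},\qquad A_j=\|hW_j\|_2 .$$
We have $\rho(s)\le e^{|s-t|}\rho(t)$ and $\int\rho=\pi K$. Hence $\rho$ is comparable to $\rho_j$ on $I_j^*$, and $\sum_j\rho_j\le CK$. Also,
$$ca_j\le A_j\le C\sum_{j'}e^{-\theta|j-j'|/4}a_{j'} .\tag{15}$$

Introduce the Blaschke product
$$B(z)=\prod_k\frac{e^{z-\tau_k}-\mathrm i}{e^{z-\tau_k}+\mathrm i}.$$
Its zeros cancel the poles $\tau_k+\mathrm i\pi/2$ of $h$. Thus $hB$ is analytic on the strip $0\le\operatorname{Im}z\le\pi$ and decays exponentially along it. For real $t$,
$$|B(t)|=1,\qquad B(t+\mathrm i\pi)=\overline{B(t)},\qquad h(t+\mathrm i\pi)=-h(t).\tag{16}$$

On the real line, the $k$-th factor of $B$ has imaginary part $-\operatorname{sech}(t-\tau_k)$. At $t+\mathrm iy$, its squared modulus is $(1-s)/(1+s)$, where $s=\operatorname{sech}(t-\tau_k)\sin y$. Consequently,
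$$|\operatorname{Im}B(t)|\le\min\{1,\rho(t)\},\qquad |B(t+\mathrm iy)|\ge e^{-2y\rho(t)}\quad(0\le y\le\tfrac12).\tag{17}$$

*Step 1: localization in time.* Put $u=h\operatorname{Re}B$ and $v=h\operatorname{Im}B$. By (16), the boundary values of $hB$ are $u+\mathrm iv$ and $-u+\mathrm iv$. With $\hat u(\omega)=\int u(t)e^{-\mathrm i\omega t}dt$, a contour shift gives $-\hat u+\mathrm i\hat v=e^{-\pi\omega}(\hat u+\mathrm i\hat v)$. Hence
$$\hat u=\mathrm i\tanh(\pi\omega/2)\,\hat v .$$
This multiplier has norm one on $L^2$ and principal-value kernel $-1/(\pi\sinh t)$. Apply the norm bound to $v\mathbf 1_{I_j^*}$. Apply the exponential decay of the kernel and Cauchy–Schwarz to the remainder of $v$. Since $|h|\le|u|+|v|$, we obtain
$$a_j\le C\|vW_j\|_2\le C\|h\min\{1,\rho\}W_j\|_2.\tag{18}$$

Summing over $j$ and using $\min\{1,\rho\}\le\sqrt\rho$ gives $\sum_ja_j\le C\sum_j\sqrt{\rho_j}\,a_j\le C\sqrt K$. Moreover, $\rho W_j\le4Ke^{-d_j/4}$ pointwise, so (18) gives $a_j\le CKe^{-d_j/4}$. By (15),
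$$\sum_jA_j\le C\sqrt K,\qquad\sum_jA_j^2\le C,\qquad A_j\le CKe^{-d_j/8}.\tag{19}$$

*Step 2: localization in frequency.* For $0\le y\le\pi$, we have $W_j(t)\le|W_j(t+\mathrm iy)|\le\sqrt2\,W_j(t)$. By Plancherel's theorem, $\|(hBW_j)(\cdot+\mathrm iy)\|_2^2$ is convex in $y$. By (16), it is therefore at most $2A_j^2$.

Set $r=1/(2+2\rho_j)$. From (17),
$$\|h(\cdot+\mathrm iy)\|_{L^2(I_j^*)}\le CA_j\qquad(0\le y\le r).$$
Applying this to $\overline{h(\bar z)}$ gives the same bound for $-r\le y\le0$. Cauchy's formula on circles of radius $r$ and Minkowski's inequality now give $\|h'\|_{L^2(I_j)}\le C(1+\rho_j)A_j$.

Integration by parts shows that the sine coefficients of $h'$ on $I_j$ are $-\pi mc_{m,j}/\theta$. Therefore
$$\sum_m\Big(1+\frac{m^2}{(1+\rho_j)^2}\Big)|c_{m,j}|^2\le CA_j^2.\tag{20}$$

By Cauchy–Schwarz, $\sum_m|c_{m,j}|\le C(1+\sqrt{\rho_j})A_j$. Summing this with (19) and $\sum_j\rho_j\le CK$ proves the first bound in (8). The second follows from (19), (20) and $\rho_j\le K$. ∎

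## APPENDIX B
## PROOF OF LEMMA 2

All constants in this appendix are absolute. Throughout, $0<\delta\le\delta_0$ and $\lambda=\log(1/\delta)$.

We first study a cyclic model. Let $n\ge\max\{3,K\}$ and $\mu=n/K$. Consider vectors $\mathbf c=(c_{b,j})$ supported on a fixed set of at most $N_1$ pairs, where $b$ labels a block and $j\in\mathbb Z_n$. For $\nu\in\mathbb Z_n$, put
$$\hat c_b(\nu)=\sum_jc_{b,j}e^{2\pi\mathrm i\nu j/n},\qquad X_\nu(\mathbf c)=\sum_b\gamma_{b,\nu}\hat c_b(\nu),\qquad\sigma_\nu(\mathbf c)^2=\sum_b|\hat c_b(\nu)|^2,$$
where the $\gamma_{b,\nu}$ are independent standard circular Gaussians. With further independent signs $\epsilon_\nu$, define
$$\mathcal C=\{\mathbf c:\|\operatorname{Re}\mathbf c\|_1+\|\operatorname{Im}\mathbf c\|_1\le1,\ \|\mathbf c\|_2^2\le1/K\},\qquad Z=\sup_{\mathbf c\in\mathcal C}\Big|\sum_\nu\epsilon_\nu|X_\nu(\mathbf c)|^2\Big|.$$
On $\mathcal C$ we have $\sigma_\nu\le1$ and $\sum_\nu\sigma_\nu^2\le\mu$.

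An *atom* is a coordinate vector multiplied by $\pm1$ or $\pm\mathrm i$. Every $\mathbf c\in\mathcal C$ is the barycenter of a probability vector on the atoms. For any probability vector $\mathbf p$ on the atoms, $X_\nu(\mathbf p)$ and $\sigma_\nu(\mathbf p)$ refer to its barycenter.

### A. Encoding the Variance Levels

Let $u_k=2^{-k}$ and $J=\lceil\log_4K\rceil$.

*Lemma 3:* There are deterministic lengths $\ell(F_0,\dots,F_k)\in[0,\infty]$, defined on sequences of disjoint subsets of $\mathbb Z_n$, with $\sum e^{-\ell(F_0,\dots,F_k)}\le1$ for each $k\le J$ and with the following property. Every $\mathbf c\in\mathcal C$ has a partition $F_0,\dots,F_J$ of $\mathbb Z_n$ such that $\sigma_\nu(\mathbf c)\le15u_k$ on $F_k$, and
$$\sum_ku_k^2|F_k|\le3\mu,\qquad\sum_ku_k^2\,\ell(F_0,\dots,F_k)\le C\log n\log(e\mu).\tag{21}$$

*Proof: Folding the blocks.* Let $R=\lceil C\log n\rceil$. For $r\le R$, form $\mathbf c^{(r)}=\sum_b\pm\mathbf c_b\in\mathbb C^n$ with independent random signs. The variable $|\hat c^{(r)}(\nu)|^2$ has mean $\sigma_\nu^2$ and subexponential norm at most $C\sigma_\nu^2$. By Bernstein's inequality and a union bound, some choice of signs satisfies
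$$\tfrac12\sigma_\nu^2\le\frac1R\sum_r|\hat c^{(r)}(\nu)|^2\le2\sigma_\nu^2\qquad\text{for all }\nu.\tag{22}$$
Parseval's identity then gives $\frac1R\sum_r\|\mathbf c^{(r)}\|_2^2\le2/K$.

Represent $\mathbf c^{(r)}$ by a probability vector $\mathbf p^{(r)}$ on the $4n$ atoms of $\mathbb C^n$. To do so, use the positive and negative parts of its real and imaginary parts, and spread the remaining mass uniformly. Jensen's inequality gives
$$H(\mathbf p^{(r)})\le\log\big(4n\|\mathbf p^{(r)}\|_2^2\big)\le\log\big(2+8n\|\mathbf c^{(r)}\|_2^2\big).$$

For the rest of this proof, $\mathbf p$ denotes the tuple $(\mathbf p^{(r)})_{r\le R}$, and $H$ and $\mathrm{KL}$ are summed over $r$. Inequality (3) still holds, since a tuple divided by $R$ is a probability vector. By concavity,
$$H(\mathbf p)\le R\log(2+16\mu).$$
For any tuple, let $|\cdot|_\nu$ be the root mean square over $r$ of the Fourier transforms of its barycenters at $\nu$. Let $|\cdot|=\max_\nu|\cdot|_\nu$. These are seminorms.

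*Covering an entropy ball.* Fix a tuple $\mathbf q$, a number $0<u\le1$ and an integer $\alpha\ge1$. We claim that $\{\mathbf p':\mathrm{KL}(\mathbf p'\|\mathbf q)\le\alpha u^2\}$ has a $u$-net with at most $e^{C_1\alpha}$ points.

Draw $M=\lceil C/u^2\rceil$ atoms independently from each component of $\mathbf p'$. By Hoeffding's inequality, each empirical Fourier error has subgaussian norm at most $C/\sqrt M$. Apply Bernstein's inequality over $r$ and a union bound over $\nu$. The empirical tuple is then within $u/2$ of $\mathbf p'$ with probability at least $1/2$.

By (2), the same event has probability at least $\frac14e^{-2M\alpha u^2}$ when the atoms are drawn from $\mathbf q$. These events are disjoint for tuples at mutual distance greater than $u$. A maximal separated set proves the claim. Fix one such net for each $(\mathbf q,u,\alpha)$.

*Successive approximation.* Define
$$\Phi(u)=\min\{H(\mathbf p'):|\mathbf p'-\mathbf p|\le u\}.$$
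We construct tuples $\mathbf b_k$ with $|\mathbf b_k-\mathbf p|\le2u_k$, starting from the uniform tuple $\mathbf b_0$.

Let $\mathbf q_k$ minimize $H$ on the ball of radius $3u_k$ about $\mathbf b_k$, and let $\mathbf p'$ attain $\Phi(u_{k+1})$. This ball contains $\mathbf p'$, and $|\mathbf q_k-\mathbf p|\le5u_k\le u_{k-3}$. By (3),
$$\mathrm{KL}(\mathbf p'\|\mathbf q_k)\le\eta_k:=\Phi(u_{k+1})-\Phi(u_{k-3}).$$
Set $\alpha_k=1+\lfloor\eta_k/u_{k+1}^2\rfloor$. Choose $\mathbf b_{k+1}$ within $u_{k+1}$ of $\mathbf p'$ from the net for $(\mathbf q_k,u_{k+1},\alpha_k)$.

Assign the length $\ell_k=(C_1+1)\sum_{j<k}\alpha_j$ to the record $(\alpha_0,\mathbf b_1,\dots,\alpha_{k-1},\mathbf b_k)$. The tuple $\mathbf q_k$ depends only on this record, and $\sum_{\alpha\ge1}e^{-\alpha}<1$. By induction, the weights $e^{-\ell_k}$ of all records of depth $k$ sum to at most one. Telescoping gives $\sum_k\eta_k\le4H(\mathbf p)$, so
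$$\sum_ku_k^2\ell_k\le C(1+H(\mathbf p))\le C\log n\log(e\mu).$$

For $k<J$, let $F_k$ consist of the frequencies not yet assigned for which $|\mathbf b_k|_\nu>3u_k$. Let $F_J$ contain the rest. On $F_k$ we have $|\mathbf p|_\nu\le10u_k$, and also $|\mathbf p|_\nu\ge u_k$ if $k<J$. Together with (22) and $u_J^2n\le\mu$, this proves the variance bound and the first part of (21).

Finally, a record of depth $k$ determines $F_0,\dots,F_k$. Define $\ell(F_0,\dots,F_k)$ as the least length of such a record, or as $\infty$ if there is none. ∎

### B. A Single Level

*Lemma 4:* Fix $F\subset\mathbb Z_n$, a probability vector $\mathbf q$ on the atoms, $u>0$ and $t\ge1$. With probability at least $1-e^{-t}$, every $\mathbf p$ with $\sigma_\nu(\mathbf p)\le u$ on $F$ satisfies
$$\sum_{\nu\in F}|X_\nu(\mathbf p)|^2\le C(u^2|F|+\eta),\qquad\Big|\sum_{\nu\in F}\epsilon_\nu|X_\nu(\mathbf p)|^2\Big|\le C\lambda\big(\delta u^2|F|+\eta/\delta\big),\tag{23}$$
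where $\eta=\mathrm{KL}(\mathbf p\|\mathbf q)+u^2t$.

*Proof:* It suffices to treat the subclass $\mathrm{KL}(\mathbf p\|\mathbf q)\le u^2t$, with $\eta$ replaced by $u^2t$ and failure probability $e^{-t}/2$. A union bound over $t,t+1,\dots$ then gives the statement. We treat real and imaginary parts separately, so assume that $X_\nu$ is real. Each event below holds except with probability $e^{-t}/16$, for suitable constants.

For fixed $\mathbf v\in\mathbb R^F$, the variable $\sum_\nu v_\nu X_\nu$ has variance at most $\|\mathbf v\|_2^2$ at each atom. Apply (1) to a positive multiple of it, take expectations, and optimize the multiple. This gives
$$\mathbb E\sup_{\mathbf p}\sum_\nu v_\nu X_\nu(\mathbf p)\le u\|\mathbf v\|_2\sqrt{2t}.\tag{24}$$
On the subclass, the variance is at most $u^2\|\mathbf v\|_2^2$. Use Gaussian concentration and $\frac12$-nets of the unit spheres on all $s$-element subsets of $F$. For a given $1\le s\le|F|$, we obtain
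$$\sup_{\mathbf p}\max_{|I|=s}\sum_{\nu\in I}X_\nu(\mathbf p)^2\le Cu^2\big(s\log(e|F|/s)+t\big).\tag{25}$$
The choice $s=|F|$ proves the first bound in (23). It also proves the second when $t\ge\delta|F|$.

Otherwise, take $s=\lceil\delta|F|\rceil\le2\delta|F|$. By (25), the $s$ largest squares sum to at most $sV$, where $V=C\lambda u^2$. All remaining squares are at most $V$. Replacing $X_\nu^2$ by $\min\{X_\nu^2,V\}$ therefore changes the signed sum by at most $C\lambda\delta u^2|F|$.

By contraction and (24), the expected supremum of the truncated sum, with either sign, is at most $2\sqrt V\,u\sqrt{2t|F|}$. Changing the variables at one frequency changes this supremum by at most $2V$. McDiarmid's inequality thus bounds it by
$$C\lambda u^2\sqrt{t|F|}\le C\lambda u^2(\delta|F|+t/\delta).\qquad∎$$

### C. Combining the Levels

*Lemma 5:* For every $t\ge1$, with probability at least $1-e^{-t}$,
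$$Z\le C\lambda\Big[\delta\mu+\delta^{-1}\big(\lambda\log(2N_1)+\log n\log(e\mu)+t\big)\Big].\tag{26}$$

*Proof:* Using the uniform vector as $\mathbf q$ at every level would cost $\log N_1$ each time. Instead, we build $\mathbf q$ from rounded observations at earlier levels.

Let $m_0=\lceil2\log_2(1/\delta)\rceil$. A *history at level $k$* consists of disjoint sets $F_0,\dots,F_k$ of finite length, together with vectors
$$\mathbf z_j\in\delta u_j(\mathbb Z+\mathrm i\mathbb Z)^{F_j}\qquad(0\le j<k,\quad j\equiv k\bmod m_0).$$
Put $\ell(\mathbf z_j)=u_j^{-2}\|\mathbf z_j\|_2^2+2|F_j|\log(3/\delta)$. Since $\sum_{x\in\mathbb Z}e^{-\delta^2x^2}\le3/\delta$, we have $\sum_{\mathbf z_j}e^{-\ell(\mathbf z_j)}\le1$.

Define the closed convex sets
$$\mathcal P_j=\{\mathbf p:\ \sigma_\nu(\mathbf p)\le15u_j\ \text{ and }\ |X_\nu(\mathbf p)-z_{j,\nu}|\le\delta u_j\ \text{ for all }\nu\in F_j\}.$$
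Let $\mathbf q_j$ minimize $H$ over $\mathcal P_j\cap\mathcal P_{j-m_0}\cap\cdots$, using nonnegative indices only. Take $\mathbf q_j$ uniform if $j<0$ or if the intersection is empty.

For a fixed history at level $k$, the vector $\mathbf q_{k-m_0}$ depends only on random variables at frequencies outside $F_k$. We may therefore apply Lemma 4 conditionally, with $F=F_k$, $\mathbf q=\mathbf q_{k-m_0}$, $u=15u_k$ and tail parameter
$$t_k=t+k+1+\ell(F_0,\dots,F_k)+\sum_{j<k,\ j\equiv k}\ell(\mathbf z_j).$$
The failure probabilities, summed over all levels and histories, are at most $e^{-t}$. Work on the event that all these conclusions hold.

Given $\mathbf c\in\mathcal C$, take its partition from Lemma 3 and write $\mathbf X=(X_\nu(\mathbf c))_\nu$. Obtain each $\mathbf z_k$ by rounding $\mathbf X$ on $F_k$. A probability vector with barycenter $\mathbf c$ then belongs to every $\mathcal P_k$, so the intersections are nonempty.

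Set $\tilde X_\nu=X_\nu(\mathbf q_k)$ for $\nu\in F_k$. Then $|X_\nu-\tilde X_\nu|\le2\delta u_k$, and (21) gives
$$\|\mathbf X-\tilde{\mathbf X}\|_2^2\le12\delta^2\mu.\tag{27}$$
Apply (23) with $\mathbf p=\mathbf q_k$ and sum over $k$. With $U=\sum_k[\mathrm{KL}(\mathbf q_k\|\mathbf q_{k-m_0})+u_k^2t_k]$, and using (27), we get
$$\|\mathbf X\|_2^2+\|\tilde{\mathbf X}\|_2^2\le C(\mu+U),\qquad\Big|\sum_\nu\epsilon_\nu|\tilde X_\nu|^2\Big|\le C\lambda(\delta\mu+U/\delta).\tag{28}$$

By (3), the relative entropies telescope within each residue class modulo $m_0$. Their total is at most $m_0\log(4N_1)$. The rounded observations contribute at most
$$2\cdot4^{-m_0}\sum_ju_j^2\ell(\mathbf z_j)\le C\delta^4\big(\|\mathbf X\|_2^2+\lambda\mu\big)$$
to $U$. The remaining terms are controlled by (21), so $U$ is finite. Substitute the first bound in (28) and absorb $C\delta^4U$, which is possible when $\delta_0$ is small. This yields
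$$U\le C\big(\lambda\log(2N_1)+\log n\log(e\mu)+t+\delta^2\mu\big).$$

Finally, (27), (28) and Cauchy–Schwarz give $\sum_\nu\big||X_\nu|^2-|\tilde X_\nu|^2\big|\le C\delta(\mu+U)$. Combining this with the second bound in (28) proves (26). ∎

### D. Reduction to the Cyclic Model

Return to Lemma 2 and write $y_l(\mathbf c)=\sum c_{m,j}g_m(j+l)$. Set $n=3L$ and $s=\lceil\delta L\rceil$. On the integers, define
$$\chi_+(l)=\frac1s\sum_{r=0}^{s-1}\mathbf 1_{[0,L+s-1)}(l+r),\qquad\chi_-(l)=\frac1s\sum_{r=0}^{s-1}\mathbf 1_{[s-1,L)}(l+r).$$
Then $\chi_-\le\mathbf 1_{[0,L)}\le\chi_+$ and $\sum_l\chi_\pm(l)=L\pm(s-1)$. With $Q_\pm(\mathbf c)=\sum_l\chi_\pm(l)|y_l(\mathbf c)|^2$, it follows that
$$L\Delta_\Lambda\le\delta L+\sum_\pm\sup_{\mathbf c}|Q_\pm-\mathbb EQ_\pm|.$$
Viewed on $\mathbb Z_n$, each window has normalized Fourier coefficients at most $C(1+|\nu|)^{-1}(1+\delta|\nu|)^{-1}$ for $|\nu|\le n/2$. Their absolute values sum to at most $C\lambda$.

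Fix one window $\chi$, with quadratic form $Q$. We make four reductions in $L^q$.

1. *Decouple.* By Jensen's inequality, replace $\mathbb EQ$ by an independent copy of $Q$. Rotating the two Gaussian arrays through $45^\circ$ bounds the required norm by twice that of $\sup_{\mathbf c,\mathbf c'}|\sum_l\chi(l)y_l(\mathbf c)\overline{y'_l(\mathbf c')}|$, where $y'$ is an independent copy of $y$.

2. *Separate the blocks.* In each channel $m$, divide the indices $j$ into consecutive blocks of length $L$. Split $\mathbf c$ and $\mathbf c'$ according to the block number modulo three, which gives nine terms. On the support of $\chi$, one block involves at most $3L$ consecutive Gaussian variables. Blocks in the same class therefore involve disjoint variables. In each term, $y$ and $y'$ agree on this support with sums of independent cyclic convolutions on $\mathbb Z_n$.

3. *Remove the window.* Expand $\chi$ in its Fourier series. Each character can be absorbed by modulating $\mathbf c$ and the Gaussian array. This preserves the coefficient constraints and the law of the array. Removing the window thus costs a factor $C\lambda$. By Parseval's identity, what remains is $\sum_\nu X_\nu(\mathbf c)\overline{X'_\nu(\mathbf c')}$.

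4. *Polarize.* Multiplying $X'_\nu$ by $\epsilon_\nu$ preserves the joint law. Also, $X\overline{X'}=\frac14\sum_{r=0}^3\mathrm i^r|X+\mathrm i^rX'|^2$. The concatenated vector $(\mathbf c,\mathrm i^r\mathbf c')/\sqrt{8K}$ belongs to $\mathcal C$ for a cyclic model with $N_1=2N_0$.

Lemma 5 applies to each resulting model. Integrating its tail bound and using $K/L=3/\mu$ gives
$$\|\Delta_\Lambda\|_{L^q}\le C\lambda^2\left[\delta+\frac{\lambda\log(2N_0)+\log n\log(e\mu)+q}{\delta\mu}\right].\tag{29}$$

By hypothesis, $\delta^2\mu\ge\log(2N_0)+\psi(K)+q$. Use $\log(e\mu)\le\log(ex)+\mu/x$ with $x=\delta^{-2}\log(2K)$. This gives $\log K\log(e\mu)\le C\lambda\delta^2\mu$. Also, $\log^2(e\mu)\le C\lambda^2\delta^2\mu$, because $\delta^2\mu\ge1$. Since $n=K\mu$, the right side of (29) is at most $C\lambda^4\delta$. ∎

## APPENDIX C
## PROOF OF THEOREM 1

Let $q=1+\log(M_t/\varepsilon)$, so that $q\le L$. It suffices to prove $\|\Delta(w_i)\|_{L^q}\le\delta/e$ for each $i$. Markov's inequality, a union bound and (10) then give the theorem.

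Rescale time so that the sampling period is $\theta=\pi/a$, and let $\mathcal T$ be the rescaled delay set. The spectrum becomes comparable to $e^{-\pi|\omega|}$. It is therefore comparable to $\pi^2\operatorname{sech}^2(\pi\omega/2)$, the squared Fourier transform of $\operatorname{sech}$. By Observations (ii) and (iii), at the cost of a constant factor we may assume that
$$w(t)=\int\operatorname{sech}(s-t)\,\xi(ds),$$
where $\xi$ is circular white noise.

Take a scene in the countable family defining (9), normalized so that $h=\sum_kx_k\operatorname{sech}(\cdot-\tau_k)$ has unit norm. Then $\mathbb E|y_l|^2=1$ and, almost surely,
$$y_l=\sum_{m,j}c_{m,j}g_m(j+l),\qquad g_m(j)=\int\phi_m(s-j\theta)\,\xi(ds).$$
The $g_m(j)$ are independent standard circular Gaussians and do not depend on the scene. Lemma 1 gives $\|\mathbf c\|_1\le C\sqrt K$.

It remains to truncate the expansion. Put $\bar d_j=\operatorname{dist}(j\theta,\mathcal T)$ and, for $R\ge1$,
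$$v_{m,j}=(1+m^2)e^{\bar d_j/8},\qquad\Lambda=\{(m,j):m\le R,\ \bar d_j\le R\}.$$
The covering assumption gives $\sum_je^{-\bar d_j/16}\le CD$. Together with (8), this yields
$$\sum_{m,j}v_{m,j}|c_{m,j}|^2\le CK^4D,\qquad\sum_{(m,j)\notin\Lambda}v_{m,j}^{-1}\le\frac{CD}R,\qquad|\Lambda|\le CDR^2 .$$

By Cauchy–Schwarz, the empirical power of the part of $y$ outside $\Lambda$ is bounded, simultaneously for all these scenes, by
$$Y=CK^4D\sum_{(m,j)\notin\Lambda}v_{m,j}^{-1}\,\frac1L\sum_{l<L}|g_m(j+l)|^2 .$$
Since $q\le L$, each inner average has $L^q$ norm at most $C$. Set
$$\delta_1=\frac{c\,\delta}{\log^4(2/\delta)},\qquad R=\frac{CK^4D^2}{\delta_1^2}.$$
Then $\|Y\|_{L^q}\le\delta_1^2$. The coefficients outside $\Lambda$ also have squared $\ell_2$ norm at most $\delta_1^2$.

Define $\Delta_\Lambda$ with $CK$ in place of $K$. Expanding the square gives
$$\Delta(w)\le\Delta_\Lambda+2\sqrt{(1+\Delta_\Lambda)Y}+Y+\delta_1^2 .$$
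The square-root term is at most $\delta_1(1+\Delta_\Lambda)+Y/\delta_1$. Hence
$$\|\Delta(w)\|_{L^q}\le2\|\Delta_\Lambda\|_{L^q}+4\delta_1 .$$

Finally, $\log(2|\Lambda|)\le C\log(2/\delta)\,[\log D+\psi(K)]$. Thus (12) implies the hypothesis of Lemma 2 with parameters $CK$ and $\delta_1$. We conclude that
$$\|\Delta(w_i)\|_{L^q}\le C\delta_1\log^4(1/\delta_1)\le\delta/e,$$
provided that $c$ is chosen small enough and then the constant in (12) large enough. ∎
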